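\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,float}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}[section]

\newcommand{\cU}{\mathcal U}
\newcommand{\htau}{\hat\tau}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bern}{\mathrm{Bern}}

\title{Cheaper Allocations from a Second Look}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policymaker who can treat $K$ out of $M$ groups wants to pick those with the largest treatment effects. Casacuberta and Hardt showed that if the effects do not cluster, a single trial with $O(M\log M/\epsilon)$ samples yields a $(1-\epsilon)$-optimal allocation. We determine the sample complexity of this problem, under the same assumption, for every number $R$ of trial rounds. When $K$ is a constant fraction of $M$, it is
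\[
\Theta\Big(M\big/\epsilon^{\,2^{R-1}/(2^R-1)}\Big),
\]
with no logarithmic factors and with constants independent of $R$. One round costs $M/\epsilon$ samples, two rounds cost $M/\epsilon^{2/3}$, and $\log_2\log_2(1/\epsilon)\pm O(1)$ rounds are necessary and sufficient to reach the limit of $M/\sqrt\epsilon$. The last bound also removes a logarithmic factor from the best previous bound for fully adaptive sampling. For one round, two rounds, and many rounds, we obtain the optimal dependence on the failure probability as well. The lower bounds hold even if the effects are evenly spaced and known up to a permutation.
\end{abstract}

\section{Introduction}

When a program cannot be offered to every school, clinic, or district, a randomized controlled trial can indicate where it would do the most good. The trial produces an estimate of the average treatment effect in each of $M$ groups, and the program goes to the $K$ groups with the largest estimates. Estimating every effect to within $\epsilon$ takes on the order of $M/\epsilon^2$ samples.

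Casacuberta and Hardt \cite{CH26} showed that the allocation itself is much cheaper. Only groups near the cut-off can be misjudged, and misjudging such a group costs little. If the effects do not pile up in any short interval, accuracy $\sqrt\epsilon$ is enough to secure a $1-\epsilon$ fraction of the optimal value. This takes $O(M\log(M/\delta)/\epsilon)$ samples, where $\delta$ is the failure probability. They give no matching lower bound. They mention that a trial with several stages could save further samples, and set this option aside as hard to implement.

Stages are indeed expensive, since outcomes may take months to observe. A useful answer must therefore say what each additional stage is worth. We give this answer up to constant factors. Most of the possible gain in the exponent comes from the second stage: a pilot and one follow-up lower the cost from $M/\epsilon$ to $M/\epsilon^{2/3}$, while no amount of adaptivity gets below $M/\sqrt\epsilon$.

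\subsection{Our contributions}

We use the setting of \cite{CH26}. Each of $M$ groups, called \emph{units}, has an effect $\tau(u)\in[0,1]$. An allocation is a set of $K$ units, and it is $(1-\epsilon)$-optimal if its total effect is at least $1-\epsilon$ times the largest possible. An algorithm with $R$ \emph{rounds} decides at the start of each round how many samples to take from each unit.

\begin{theorem}[Informal]
Suppose that the treatment effects are regular in the sense of \cite{CH26}, and fix $K/M\in(0,1)$ and a small failure probability. For every $R\ge1$, the number of samples that is necessary and sufficient to find a $(1-\epsilon)$-optimal allocation in $R$ rounds is $\Theta\big(M/\epsilon^{2^{R-1}/(2^R-1)}\big)$. The constants do not depend on $R$.
\end{theorem}

Theorem~\ref{thm:main} is the formal statement. It also tracks the budget, the regularity constant, and the failure probability. Table~\ref{tab:rates} compares it with earlier bounds.

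\begin{table}[H]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lll}
\toprule
Rounds & Earlier upper bound & This paper\\
\midrule
$1$ & $O\big(\frac M\epsilon\log\frac M\delta\big)$ \cite{CH26} & $\Theta\big(\frac M\epsilon+\frac{\log(1/\delta)}{\epsilon^{3/2}}\big)$\\
$2$ & & $\Theta\big(\frac M{\epsilon^{2/3}}+\frac{\log(1/\delta)}{\epsilon^{7/6}}\big)$\\
any $R$ (constant $\delta$) & & $\Theta\big(M/\epsilon^{2^{R-1}/(2^R-1)}\big)$\\
$\log_2\log_2\frac1\epsilon$ & & $\Theta\big(\frac M{\sqrt\epsilon}+\frac{\log(1/\delta)}{\epsilon}\log(2+\min\{M\sqrt\epsilon,\frac1\epsilon\})\big)$\\
unlimited & $O\big(\frac M{\sqrt\epsilon}\log\frac1{\epsilon\delta}\big)$ \cite{CCZZ17} & same as the previous row\\
\bottomrule
\end{tabular}
\caption{Sample complexity of allocation when $K/M$ and the regularity constant are fixed.}
\label{tab:rates}
\end{table}

The exponent $2/3$ has a short explanation. A pilot with accuracy $\sigma$ costs $M/\sigma^2$ samples and leaves about $\sigma M$ units in doubt. Measuring these to accuracy $\sqrt\epsilon$ costs $\sigma M/\epsilon$ samples. The two costs balance at $\sigma=\epsilon^{1/3}$.

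If one accepts or rejects units for good and takes a union bound, this plan pays logarithmic factors. Our algorithm instead reconsiders every unit in every round, with a sample size that tapers off with the unit's distance from position $K$ in the current ranking. A unit that was unlucky in one round can then recover in the next. The difficulty is that the cut-off is unknown, so the number of samples that a unit receives depends on the errors made on all other units. We show that these errors matter only through one count per round. This reduces the analysis to sums of independent random variables.

For the lower bound, we show that a borderline unit cannot be sampled heavily in a given round unless the same is true of all the units that it still resembles. Repeating this observation $R$ times bounds the number of samples that the unit can receive.

\paragraph{Discussion and limitations.}
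Our upper bound holds for every budget and uses regularity only around the cut-off. Like the algorithm of \cite{CH26}, ours must be given the regularity constant and a lower bound on the optimal value. The lower bounds require $K$ and $M-K$ to exceed the number of borderline units by a constant factor. For $3\le R<\log_2\log_2(1/\epsilon)$, our bounds match unless $\delta$ is nearly exponentially small in $M\sqrt\epsilon$, and we leave that remaining range of $\delta$ open. We have not optimized constants, and we report no experiments.

\subsection{Related work}

The problem, the regularity assumption, and the accuracy scale $\sqrt\epsilon$ that we work with are those of Casacuberta and Hardt \cite{CH26}. Regularity near the cut-off is a margin condition. Sorting errors by their distance from the decision boundary, as we do, is the standard route to fast rates under such conditions \cite{AT07}.

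In the bandit literature, allocation is known as top-$K$ selection with aggregate regret. Zhou, Chen, and Li \cite{ZCL14} determined its worst-case sample complexity. The closest work to ours besides \cite{CH26} is that of Chen, Chen, Zhang, and Zhou \cite{CCZZ17}. Their Theorem~2 and Lemma~1 give an adaptive algorithm with $O(M\epsilon^{-1/2}\log\frac1{\epsilon\delta})$ samples when the means are evenly spread and $K$ is proportional to $M$. The exponent $1/2$ in the adaptive upper bound is thus due to them. Their algorithm adapts to an arbitrary instance, and they prove that the factor $\log(1/\epsilon)$ cannot be removed from a general bound in terms of their hardness parameter. On regular instances we remove it, use only $\log\log(1/\epsilon)$ rounds, and show that the resulting numbers of samples and rounds are both optimal.

Selection in few rounds has been studied for exact identification and for worst-case instances \cite{AAAK17,JSXC19,KZZ20,TD25}. Zhang et al.\ \cite{Z+27} study batching in a different model, in which one inspection reveals an item's binary label. The exponent $2^{R-1}/(2^R-1)$ is familiar from the cumulative regret of batched bandits \cite{PRCS16,GHRZ19}, and our schedule solves the same kind of recursion as theirs.

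We combine estimates by intersecting confidence intervals. This is Lepski's idea \cite{Lep90}, which Devroye et al.\ \cite{DLLO16} applied across confidence levels. Our lower bounds borrow random relabeling, the exchange of two lightly sampled arms, and the change of the data law in mid-run from \cite{SJR17,CLQ17}. Round-by-round induction is a common device in batch lower bounds \cite{KZZ20,TD25}, and the divergence calculations follow \cite{KCG16}.

\section{Notation \& Preliminaries}

Let $\cU$ be a set of $M$ units with effects $\tau(u)\in[0,1]$, let $1\le K\le M$, and let $\epsilon,\delta\in(0,1)$. Fix a set $\cU^*$ of $K$ units with the largest effects. Write $V^*$ for its total effect and $\tau_K$ for the smallest effect in it, and put $\Delta(u)=|\tau(u)-\tau_K|$. If $S$ is an allocation, then $S\setminus\cU^*$ and $\cU^*\setminus S$ have the same size, so
\begin{equation}\label{eq:loss}
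\loss(S):=V^*-\sum_{u\in S}\tau(u)=\sum_{u\in S\triangle\cU^*}\Delta(u).
\end{equation}
The allocation is $(1-\epsilon)$-optimal exactly when $\loss(S)\le\epsilon V^*$.

\begin{definition}[Estimation oracle \cite{CH26}]
On input $u\in\cU$ and $\alpha,p\in(0,1)$, the oracle spends $O(\ln(2/p)/\alpha^2)$ samples and returns a number that is within $\alpha$ of $\tau(u)$ with probability at least $1-p$. Each call uses fresh samples, so the answers are independent.
\end{definition}

If the samples from $u$ are i.i.d.\ in $[0,1]$ with mean $\tau(u)$, the sample mean is such an oracle by Hoeffding's inequality. Our algorithm needs only the oracle. Our lower bounds hold for algorithms that see the raw samples.

\begin{definition}[Rounds]
In each of its $R$ rounds, an \emph{$R$-round algorithm} chooses a number of samples for each unit and then observes these samples. Its choices, including the total size of the round, may depend on earlier rounds and on random coins. Throughout, $\beta=1/(2^R-1)$.
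\end{definition}

\begin{definition}[Regularity \cite{CH26}]
The effects are \emph{$\rho$-regular with constant $c\ge1$} if every interval $I\subseteq[0,1]$ of length $|I|\ge2\rho$ contains the effects of at most $c|I|M$ units.
\end{definition}

Let $v\in(0,1]$ be a known number with $V^*\ge vM$. We set
\begin{equation}\label{eq:params}
\rho=\sqrt{\frac{\epsilon v}{8c}},\qquad m=\min\{2c\rho M,\,M\},\qquad H=\frac Mm,\qquad L=\ln\frac3\delta .
\end{equation}
This is the value of $\rho$ used in \cite[Theorems 7 and 8]{CH26}, where the sample bound is $O(\rho^{-2}M\ln(2M/\delta))$. The number $m$ bounds the number of borderline units. For fixed $c$ and $v$ we have $\rho=\Theta(\sqrt\epsilon)$, $m=\Theta(M\sqrt\epsilon)$, and $H=\Theta(1/\sqrt\epsilon)$.

\subsection{From estimation errors to lost value}

The upper bound uses regularity only through the following claim.

\begin{claim}\label{claim:count}
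If the effects are $\rho$-regular with constant $c$ and $V^*\ge vM$, then $m\ge1$, $4m\rho\le\epsilon V^*$, and
\begin{equation}\label{eq:count}
\big|\{u:\Delta(u)\le\rho x\}\big|\le mx\qquad\text{for all }x\ge1 .
\end{equation}
\end{claim}
\begin{proof}
The effects in question lie in a subinterval of $[0,1]$ of length $\min\{2\rho x,1\}$, which is at least $2\rho$ because $\rho<1/2$. So their number is at most $2c\rho Mx$. It is also at most $M\le Mx$, which proves \eqref{eq:count}. Some unit has $\Delta(u)=0$, so $m\ge1$. Finally, $4m\rho\le8c\rho^2M=\epsilon vM\le\epsilon V^*$.
\end{proof}

The next claim bounds the loss by a sum with one term per unit. The estimated cut-off does not appear in it.

\begin{claim}\label{claim:decouple}
Let $S$ consist of $K$ units with the largest estimates $\htau(u)$, and let $e(u)=|\htau(u)-\tau(u)|$. Then $\loss(S)\le\sum_{u\in\cU}\max\{2e(u)-\Delta(u),0\}$.
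\end{claim}
\begin{proof}
Match each $u\in\cU^*\setminus S$ with a distinct $u'\in S\setminus\cU^*$. Since $\htau(u')\ge\htau(u)$, we have $\Delta(u)+\Delta(u')=\tau(u)-\tau(u')\le e(u)+e(u')$. Hence
\[
\Delta(u)+\Delta(u')\le\big(2e(u)-\Delta(u)\big)+\big(2e(u')-\Delta(u')\big).
\]
Sum over the pairs and use \eqref{eq:loss}.
\end{proof}

\section{Targeting units in several rounds}\label{sec:alg}

In this section the effects are $\rho$-regular with constant $c$, and $V^*\ge vM$. The algorithm maintains a ranking of all the units. The \emph{depth} of the unit in position $i$ is $K+1-i$ if $i\le K$, and $i-K$ otherwise. At most $2d$ units have depth at most $d$.

\subsection{Tapered allocation algorithm}

The algorithm works at \emph{levels} $k=0,1,2,\dots$. Level $k$ aims at a final accuracy of about $2^k\rho$. Higher levels are coarser and more reliable, and they cover more units. For $0\le r\le R$, let $a_r=(2^{R-r}-1)\beta$. This sequence is decreasing and satisfies
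\begin{equation}\label{eq:a}
a_0=1,\qquad a_R=0,\qquad a_{r-1}-2a_r=\beta .
\end{equation}
The scale and the failure probability of level $k$ in round $r$ are
\[
x_{k,r}=2^{R-r}H^{a_r}2^{k(1-a_r)},\qquad
p_{k,r}=2^{-(R-r+1)}\,8^{-(k+1)}\exp\!\big(-L\min\{1,2^{k+1}/m\}\big).
\]

\begin{claim}\label{claim:schedule}
For all $k\ge0$, the following hold.
\begin{enumerate}
\item[(1)] $x_{k,0}\ge H$ and $x_{k,R}=2^k$.
\item[(2)] For $0\le r\le R$, we have $2^{R-r}\le x_{k,r}\le x_{k+1,r}\le2x_{k,r}$. If $r\ge1$, then $x_{k,r}\to\infty$ as $k\to\infty$.
\item[(3)] If $r\ge1$ and $x_{k,r-1}<H$, then $x_{k,r}\le x_{k,r-1}$.
\item[(4)] If $r\ge1$, then $x_{k,r-1}/x_{k,r}^2=2^{1-(R-r)}H^\beta\,2^{-k(1+\beta)}$.
\end{enumerate}
\end{claim}
\begin{proof}
Parts (1), (2), and (4) follow from \eqref{eq:a}, from $H\ge1$, and from $0\le a_r<1$ for $r\ge1$. For (3), note that $x_{k,r-1}\ge\min\{H,2^k\}$, so the hypothesis forces $2^k<H$. In that case $x_{k,r}=2^{R-r}2^k(H/2^k)^{a_r}$ is decreasing in $r$.
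\end{proof}

\begin{algorithm}[H]
\caption{Tapered allocation}\label{alg:taper}
\textbf{Input:} $M$ units, budget $K$, number of rounds $R$, and the parameters \eqref{eq:params}.

\smallskip
Start from an arbitrary ranking. For $r=1,\dots,R$:
\begin{enumerate}
\item Call level $k$ \emph{open} for $u$ if the current depth of $u$ is at most $6m\,x_{k,r-1}$.
\item For each unit $u$ and each level $k$ open for $u$, form an interval $J_{k,r}(u)$. If $\rho x_{k,r}\ge4$, set $J_{k,r}(u)=[0,1]$. Otherwise, call the oracle on $u$ with accuracy $\rho x_{k,r}/8$ and failure probability $p_{k,r}$, and take the closed interval of radius $\rho x_{k,r}/8$ around the answer.
\item For each $u$, find the smallest open level $k$ such that $\bigcap_{k'\ge k}J_{k',r}(u)$ is nonempty. Let $\htau_r(u)$ be the midpoint of this intersection.
\item Rank the units in decreasing order of $\htau_r$, breaking ties arbitrarily.
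\end{enumerate}
\textbf{Output:} The first $K$ units of the final ranking.
\end{algorithm}

By Claim~\ref{claim:schedule}, every level above an open level is open. Moreover, all sufficiently high levels are open and have the interval $[0,1]$. Step~3 is therefore well defined, and a round consists of finitely many oracle calls, all chosen at its start. Each interval $J_{k,r}(u)$ has length at most $\rho x_{k,r}/4$ and misses $\tau(u)$ with probability at most $p_{k,r}$.

\begin{lemma}\label{lem:samples}
On every run, Algorithm~\ref{alg:taper} uses $O\big(\rho^{-2}H^\beta(m+L\min\{2^R,1+\log_2m\})\big)$ samples.
\end{lemma}
\begin{proof}
Put $j=R-r$. In round $r$, level $k$ is open for at most $12m\,x_{k,r-1}$ units. Each call at this level costs $O(\rho^{-2}x_{k,r}^{-2}\ln(2/p_{k,r}))$ samples, and
\[
\ln(2/p_{k,r})\le4(j+1)(k+1)+\frac{2L}m\min\{2^k,m\}.
\]
By Claim~\ref{claim:schedule}(4), the total is at most a constant times
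\[
\rho^{-2}H^\beta\sum_{j\ge0}2^{-j}\sum_{k\ge0}2^{-k(1+\beta)}\Big(m(j+1)(k+1)+L\min\{2^k,m\}\Big).
\]
This is $O(\rho^{-2}H^\beta(m+L\Sigma))$, where $\Sigma=\sum_{k\ge0}2^{-k\beta}\min\{1,m2^{-k}\}$. Dropping the minimum gives $\Sigma\le1/(1-2^{-\beta})\le2/\beta\le2^{R+1}$. Dropping the factor $2^{-k\beta}$ gives $\Sigma\le3+\log_2m$.
\end{proof}

\subsection{Near-optimality of the allocation}

We bound the loss of Algorithm~\ref{alg:taper} in three steps.
\begin{enumerate}
\item We summarize the bad luck of each unit by an integer $\ell(u)$. These integers are independent, and few units are unlucky relative to their distance from the cut-off (Lemma~\ref{lem:luck}).
\item When that is so, a deterministic induction over the rounds shows that every unit is sampled at the levels it needs (Lemma~\ref{lem:accuracy}).
\item Claim~\ref{claim:decouple} converts the resulting error bounds into a bound on the loss (Lemma~\ref{lem:loss}).
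\end{enumerate}

The parameters of the call that produces $J_{k,r}(u)$ do not depend on the data. We may therefore draw all the intervals $J_{k,r}(u)$ independently in advance, and show the algorithm only those it asks for.

\begin{definition}
Let $\ell(u)$ be the smallest $k\ge0$ such that $\tau(u)\in J_{k',r}(u)$ for all $k'\ge k$ and all $1\le r\le R$. The set of \emph{doubtful} units in round $r$ is $D_r=\{u:\Delta(u)\le\rho\,x_{\ell(u),r}\}$.
\end{definition}

The variables $\ell(u)$ are finite and independent. If $\ell(u)=k\ge1$, then an interval of level $k-1$ misses $\tau(u)$. Hence
\begin{equation}\label{eq:tail}
\Pr[\ell(u)=k]\le\sum_{r=1}^Rp_{k-1,r}\le8^{-k}\exp\!\big(-L\min\{1,2^k/m\}\big)\qquad(k\ge1).
\end{equation}

\begin{lemma}\label{lem:luck}
With probability at least $1-\delta$, we have $|D_r|\le3m\,x_{0,r}$ for all $1\le r\le R$, and $\sum_{u\in D_R}2^{\ell(u)}\le3m$.
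\end{lemma}
\begin{proof}
Put $\lambda=L/m$ and $z_k=\min\{2^k,m\}$, so that \eqref{eq:tail} reads $\Pr[\ell(u)=k]\le8^{-k}e^{-\lambda z_k}$. Let $Z_r(u)=z_{\ell(u)}$ if $u\in D_r$ and $\ell(u)\ge1$, and let $Z_r(u)=0$ otherwise. Then
\[
\E e^{\lambda Z_r(u)}-1\le\sum_{k\ge1:\ \Delta(u)\le\rho x_{k,r}}8^{-k}\big(1-e^{-\lambda z_k}\big)\le\lambda\sum_{k\ge1:\ \Delta(u)\le\rho x_{k,r}}4^{-k}.
\]
By \eqref{eq:count} and Claim~\ref{claim:schedule}(2), a given $k$ occurs in this sum for at most $mx_{k,r}\le2^kmx_{0,r}$ units. Independence and $1+y\le e^y$ now give
\[
\E\exp\Big(\lambda\sum_uZ_r(u)\Big)\le\exp\Big(\lambda m\,x_{0,r}\sum_{k\ge1}2^{-k}\Big)=e^{Lx_{0,r}}.
\]
By Markov's inequality, $\sum_uZ_r(u)>2m\,x_{0,r}$ has probability at most $e^{-Lx_{0,r}}\le(\delta/3)^{2^{R-r}}$. The sum of these probabilities over $r$ is at most $\delta/2$.

Next, since $x_{k,R}=2^k$ and $m\ge1$, the probability that some $u\in D_R$ has $2^{\ell(u)}>m$ is at most
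\[
\sum_{k:\ 2^k>m}m2^k\cdot8^{-k}e^{-L}\le e^{-L}\sum_{k\ge1}2^{-k}=\delta/3 .
\]

Suppose that none of these events occurs. By \eqref{eq:count}, at most $m\,x_{0,r}$ units of $D_r$ have $\ell(u)=0$. Every other unit of $D_r$ has $Z_r(u)\ge1$, and for $r=R$ it has $Z_R(u)=2^{\ell(u)}$. Since $x_{0,R}=1$, both assertions follow.
\end{proof}

\begin{lemma}\label{lem:accuracy}
Suppose that $|D_r|\le3m\,x_{0,r}$ for all $r$. Then for all $1\le r\le R$ and all units $u$:
\begin{enumerate}
\item[$(A_r)$] If $k\ge\ell(u)$ and $\Delta(u)\le\rho x_{k,r}$, then $|\htau_r(u)-\tau(u)|\le\rho x_{k,r}/4$.
\item[$(B_r)$] If $u\notin D_r$, then $|\htau_r(u)-\tau(u)|\le\Delta(u)/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that $(A_r)$ implies $(B_r)$. Let $u\notin D_r$, and take the smallest $k$ with $\Delta(u)\le\rho x_{k,r}$. Then $k>\ell(u)$, and $\rho x_{k,r}\le2\rho x_{k-1,r}<2\Delta(u)$. So $(A_r)$ bounds the error by $\Delta(u)/2$.

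We prove $(A_r)$ by induction on $r$. Let $k\ge\ell(u)$ and $\Delta(u)\le\rho x_{k,r}$. It is enough to show that level $k$ is open for $u$ in round $r$. Indeed, $\bigcap_{k'\ge k}J_{k',r}(u)$ contains $\tau(u)$, so Step~3 then selects a level that is at most $k$. Both $\htau_r(u)$ and $\tau(u)$ then lie in $J_{k,r}(u)$, which has length at most $\rho x_{k,r}/4$.

Write $x=x_{k,r-1}$, and let $d$ be the depth of $u$ at the start of round $r$. We need $d\le6mx$. If $x\ge H$, this holds because $d\le M=mH$. This case includes $r=1$.

Now let $x<H$, so that $r\ge2$. By Claim~\ref{claim:schedule}(3) we have $\Delta(u)\le\rho x$, and so $(A_{r-1})$ gives
\[
|\htau_{r-1}(u)-\tau_K|\le5\rho x/4 .
\]
Suppose that $u$ is in position $K+d$. At least $d$ of the first $K+d$ units lie outside $\cU^*$. Each such unit $u'$ satisfies $\tau(u')=\tau_K-\Delta(u')$ and $\htau_{r-1}(u')\ge\tau_K-5\rho x/4$. If $u'\notin D_{r-1}$, then $(B_{r-1})$ gives $\htau_{r-1}(u')\le\tau_K-\Delta(u')/2$, and hence $\Delta(u')\le5\rho x/2$.

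Suppose instead that $u$ is in position $K+1-d$. At least $d$ units of $\cU^*$ are in that position or later. Each such unit $u'$ satisfies $\tau(u')=\tau_K+\Delta(u')$ and $\htau_{r-1}(u')\le\tau_K+5\rho x/4$. Again $(B_{r-1})$ shows that $u'\in D_{r-1}$ or $\Delta(u')\le5\rho x/2$.

In both cases, \eqref{eq:count} yields $d\le|D_{r-1}|+\frac52mx\le3m\,x_{0,r-1}+\frac52mx\le6mx$.
\end{proof}

\begin{lemma}\label{lem:loss}
With probability at least $1-\delta$, the output of Algorithm~\ref{alg:taper} is $(1-\epsilon)$-optimal.
\end{lemma}
\begin{proof}
Assume the event of Lemma~\ref{lem:luck}, and apply Claim~\ref{claim:decouple} to $\htau_R$. By $(B_R)$, units outside $D_R$ contribute nothing. By $(A_R)$ with $k=\ell(u)$, a unit $u\in D_R$ contributes at most $\rho2^{\ell(u)}/2$. The loss is thus at most $\frac32m\rho$, which is at most $\epsilon V^*$ by Claim~\ref{claim:count}.
\end{proof}

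\section{The Sample Complexity of Allocation in $R$ Rounds}

We now show that no algorithm does better. To state matching bounds, we consider instances in which the optimal allocation has average effect at least $1/4$, so we take $v=K/(4M)$ in \eqref{eq:params}.

Consider all instances with i.i.d.\ samples in $[0,1]$ whose effects are $\rho$-regular with constant $c$ and satisfy $V^*\ge K/4$. Among the $R$-round algorithms that return a $(1-\epsilon)$-optimal allocation with probability at least $1-\delta$ on each of them, let $N_R^*$ be the infimum of the worst-case expected number of samples. Put
\[
K'=\min\{K,M-K\},\qquad\Lambda=\min\{2^R,\ 1+\log_2m,\ 1+\log_2H\}.
\]

\begin{theorem}\label{thm:main}
Let $c\ge4$, $\delta\le1/8$, and $2\le m\le K'/600$.
\begin{enumerate}
\item[(1)] For every $R\ge1$,
\[
N_R^*=\Omega\big(\rho^{-2}H^\beta m\big)\qquad\text{and}\qquad N_R^*=O\big(\rho^{-2}H^\beta(m+\Lambda L)\big).
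\]
These bounds match whenever $L=O(m/\Lambda)$, and in particular for constant $\delta$.
\item[(2)] For $R\in\{1,2\}$, we have $N_R^*=\Theta\big(\rho^{-2}H^\beta(m+L)\big)$.
\item[(3)] For $R\ge\log_2\log_2H$, we have $N_R^*=\Theta\big(\rho^{-2}(m+L\log\min\{m,H\})\big)$.
\end{enumerate}
The constant in the lower bound of (3) depends on a lower bound for $K'/M$. All other constants are absolute.
\end{theorem}

For fixed $c$ and $K/M$, the hypothesis on $m$ says that $\epsilon$ is below a constant and that $M\sqrt\epsilon$ is above a constant. Recall that regularity alone forces $m\ge1$. In this regime $\rho^{-2}H^\beta m=\Theta(M/\epsilon^{(1+\beta)/2})$, and $(1+\beta)/2=2^{R-1}/(2^R-1)$. The entries of Table~\ref{tab:rates} follow by substitution.

We derive Theorem~\ref{thm:main} in Section~\ref{sec:together} from two more general results: an upper bound for all regular instances and a lower bound for all evenly spaced ones.

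\subsection{Regular effects}

\begin{theorem}\label{thm:upper}
Let $1\le K\le M$ and $R\ge1$. Suppose that the effects are $\rho$-regular with constant $c$ and that $V^*\ge vM$, with parameters as in \eqref{eq:params}. Then a $(1-\epsilon)$-optimal allocation can be found with probability at least $1-\delta$, in at most $R$ rounds, using $O\big(\rho^{-2}H^\beta(m+\Lambda L)\big)$ samples on every run.
\end{theorem}
\begin{proof}
Let $R_0=\lceil\log_2(2+\log_2H)\rceil$, and run Algorithm~\ref{alg:taper} with $R'=\min\{R,R_0\}$ rounds. Since $H^{1/(2^{R_0}-1)}\le2$, we have $H^{1/(2^{R'}-1)}\le2H^\beta$. We also have $2^{R'}\le\min\{2^R,4+2\log_2H\}$. Now apply Lemmas~\ref{lem:samples} and~\ref{lem:loss}.
\end{proof}

For one round, the analysis applies directly to the algorithm of \cite{CH26}, run with sample means. It replaces their factor $\ln(2M/\delta)$ by $1+L/m$.

\begin{corollary}
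In the setting of Theorem~\ref{thm:upper}, suppose that the samples are i.i.d.\ in $[0,1]$. Take $n=\lceil32(1+L/m)/\rho^2\rceil$ samples from each unit, and select the $K$ units with the largest sample means. This allocation is $(1-\epsilon)$-optimal with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Take $R=1$, let $\htau_1(u)$ be the sample mean, and redefine $\ell(u)$ as the smallest $k\ge0$ with $|\htau_1(u)-\tau(u)|\le\rho2^k/4$. For $k\ge1$, Hoeffding's inequality gives
\[
\Pr[\ell(u)=k]\le2\exp(-n\rho^24^k/32)\le2e^{-4^k}e^{-4^kL/m},
\]
which implies \eqref{eq:tail}. The proof of Lemma~\ref{lem:luck} used nothing about the $\ell(u)$ other than \eqref{eq:tail} and independence. Property $(A_1)$ now holds by definition, and it implies $(B_1)$ as before. So the proof of Lemma~\ref{lem:loss} applies.
\end{proof}

\subsection{Evenly spaced effects}\label{sec:lower}

Fix a spacing $g>0$ and numbers $\tau_i=\tau_1-(i-1)g$ in $[0,1]$, for $1\le i\le M$, with $\tau_K\in[1/4,3/4]$. An \emph{assignment} is a bijection between these effects and the units. A unit with effect $\tau_i$ produces $\Bern(\tau_i)$ samples. The algorithm may know everything except the assignment. Fix an integer $s$ with $1\le s\le K'/16$, and call an allocation \emph{good} if its loss is at most $gs^2/256$.

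\begin{theorem}\label{thm:lower}
Let $\delta\le1/8$. Suppose that under every assignment, an $R$-round algorithm returns a good allocation with probability at least $1-\delta$. Let $N$ be its expected number of samples under a uniformly random assignment. Then:
\begin{enumerate}
\item[(1)] $\displaystyle N\ge\frac{2^{-27}}{sg^2}\Big(\frac M{2s}\Big)^\beta$.
\item[(2)] $\displaystyle N\ge\frac{\ln(1/(4\delta))}{640\,s^2g^2}\Big(1+\Big\lfloor\log_2\min\Big\{s,\frac{K'}{16s}\Big\}\Big\rfloor\Big)$.
\item[(3)] If $R\le2$, then $\displaystyle N\ge\frac{\ln(1/(4\delta))}{1280\,s^2g^2}\Big(\frac Ms\Big)^\beta$.
\end{enumerate}
\end{theorem}

We prove part (1) here, and parts (2) and (3) in Section~\ref{sec:confidence}. All three proofs use the following setup.

We may assume that $N<\infty$. We may also assume that the algorithm begins by relabeling the units uniformly at random. This preserves its guarantee and makes its expected number of samples equal to $N$ under every assignment. Identify the units with $1,\dots,M$. Let $P$ be the law of the run when unit $i$ has effect $\tau_i$, and let $P_{ij}$ be the law when the effects of $i$ and $j$ are exchanged.

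Let $S$ be the output, and let $n_r(i)$ be the number of samples taken from $i$ in the first $r$ rounds, with $n_0(i)=0$. If $E$ is an event stated in terms of $S$ and these counts, the relabeling gives
\begin{equation}\label{eq:sym}
P_{ij}(E)=P(E^{ij}),
\end{equation}
where $E^{ij}$ is $E$ with the roles of $i$ and $j$ exchanged. We will also use that for $p,q\in[1/8,7/8]$,
\begin{equation}\label{eq:bern}
\KL\big(\Bern(p)\,\|\,\Bern(q)\big)\le\chi^2\big(\Bern(p)\,\|\,\Bern(q)\big)=\frac{(p-q)^2}{q(1-q)}\le10(p-q)^2 .
\end{equation}

\begin{claim}\label{claim:swap}
Suppose that $\tau_i$, $\tau_j$, and $\tau_K$ lie in an interval of length $\eta>0$, and let $T=1/(400\eta^2)$. Let $E$ be an event determined by the coins and the samples of the first $r\ge0$ rounds, on which $n_r(i)\le T$ and $n_r(j)\le T$. Then
\[
P(E)\le\sqrt{2P_{ij}(E)}\qquad\text{and}\qquad P(E)\le P_{ij}(E)+1/8 .
\]
\end{claim}
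\begin{proof}
Give each unit an infinite list of independent samples, which the algorithm reads in order. The event $E$ is a function of the coins, the lists of the other units, and the first $\lfloor T\rfloor$ entries of the lists of $i$ and $j$. This is because $E$ fails as soon as the algorithm requests a later entry of these two lists within the first $r$ rounds.

If $T<1$, it follows that $P(E)=P_{ij}(E)$. Otherwise $\eta\le1/20$, so $\tau_i,\tau_j\in[1/8,7/8]$. Let $W$ be the likelihood ratio $dP/dP_{ij}$ of the variables just listed. By \eqref{eq:bern},
\[
\E_{P_{ij}}W^2\le(1+10\eta^2)^{2T}\le e^{1/20}\le17/16 .
\]
The first bound follows by applying Cauchy--Schwarz to $P(E)=\E_{P_{ij}}[W\mathbf 1_E]$. For the second, $P(E)-P_{ij}(E)\le\frac12\E_{P_{ij}}|W-1|\le\frac12\sqrt{1/16}$.
\end{proof}

Let $G=M/(2s)$ and $\nu=Nsg^2/G^\beta$. With $a_r$ as in \eqref{eq:a}, define
\[
w_r=2s\,G^{a_r}16^{-(R-r)},\qquad T_r=\frac1{400g^2w_r^2},\qquad I_R=\{K-s+1,\dots,K+s\}.
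\]
Note that $w_R=2s=|I_R|$. The next claim says that an algorithm with few samples cannot concentrate them on the borderline units $I_R$.

\begin{claim}\label{claim:starve}
If $\nu\le2^{-27}$, then $\sum_{i\in I_R}P(n_R(i)>T_R)\le s/16$.
\end{claim}
\begin{proof}
If $G^\beta\le16$, then Markov's inequality bounds the sum by $N/T_R=1600\,s\nu G^\beta\le s/16$.

Now let $G^\beta>16$. Then $w_{r-1}/w_r=G^{\beta2^{R-r}}/16>1$, and $w_0\le M$. We can therefore choose blocks of consecutive indices $I_R\subseteq I_{R-1}\subseteq\dots\subseteq I_0\subseteq\{1,\dots,M\}$ with $|I_r|=\lceil w_r\rceil$. The effects in $I_r$ include $\tau_K$ and lie in an interval of length $gw_r$. Let
\[
q_r=\max_{i\in I_r}P(n_r(i)>T_r),
\]
so that $q_0=0$.

Fix $r\ge1$ and $i\in I_r$. Choose $j\in I_{r-1}$ with $\E_P\,n_R(j)\le N/w_{r-1}$, possibly $j=i$. Consider the event
\[
E=\{n_{r-1}(i)\le T_{r-1},\ \ n_{r-1}(j)\le T_{r-1},\ \ n_r(i)>T_r\}.
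\]
The sample sizes of round $r$ are chosen before that round, so $E$ is determined by the coins and the first $r-1$ rounds. By \eqref{eq:sym}, Markov's inequality, and \eqref{eq:a},
\[
P_{ij}(E)\le P(n_r(j)>T_r)\le\frac N{w_{r-1}T_r}=400Ng^2\frac{w_r^2}{w_{r-1}}=12800\,\nu\,16^{-(R-r)}.
\]
Claim~\ref{claim:swap}, applied with $r-1$ rounds and $\eta=gw_{r-1}$, gives $P(E)\le160\sqrt\nu\,4^{-(R-r)}$. Since $i,j\in I_{r-1}$, we obtain
\[
q_r\le2q_{r-1}+160\sqrt\nu\,4^{-(R-r)}.
\]
Hence $q_R\le160\sqrt\nu\sum_{r=1}^R2^{-(R-r)}\le320\sqrt\nu\le1/32$. The claim follows because $|I_R|=2s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(1)]
Suppose that $\nu\le2^{-27}$. Split $I_R$ into the pairs $(i,j)=(K+1-h,K+h)$ for $1\le h\le s$. Call a pair \emph{resolved} if $i\in S$ and $j\notin S$. For a given pair, let $E$ be the event that it is resolved and that $n_R(i),n_R(j)\le T_R$. Claim~\ref{claim:swap} with $\eta=2sg$, together with \eqref{eq:sym}, gives $P(E)\le P(E^{ij})+1/8$. The events $E$ and $E^{ij}$ are disjoint, so $P(E)\le9/16$.

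By Claim~\ref{claim:starve}, the expected number of resolved pairs is at most $9s/16+s/16$. The number $X\le s$ of unresolved pairs therefore has $\E X\ge3s/8$, and so $P(X>s/8)\ge2/7$.

Each unresolved pair contains a unit of $S\triangle\cU^*$. Thus $X>s/8$ implies that $t=|\cU^*\setminus S|$ exceeds $s/16$. In that case
\[
\loss(S)\ge\sum_{h=1}^t(\tau_{K+1-h}-\tau_{K+h})=gt^2>gs^2/256 .
\]
So the algorithm fails with probability at least $2/7>\delta$, which is a contradiction.
\end{proof}

The first case of Claim~\ref{claim:starve} makes no use of rounds, and neither does the proof of part (2) below. Part (1) with $\beta=0$ and part (2) therefore hold for every sequential algorithm that stops almost surely.

\subsection{The cost of confidence}\label{sec:confidence}

We keep the setup of Section~\ref{sec:lower}, and we use the same letter for an assignment and for the law of the run under it. We have $M\ge32s$ and $g\le1/(M-1)$, so $\tau_i\in[1/8,7/8]$ whenever $|i-K|\le M/10$. All the effects that we move below are in this range, and so \eqref{eq:bern} applies to them. For an integer $t$ with $1\le t\le K'/16$, let
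\[
A_t=\{K+1-h,\ K+h\ :\ t<h\le2t\}.
\]

\begin{claim}\label{claim:test}
Let $Q$ be an assignment. Obtain $Q'$ from $Q$ by exchanging the effects $\tau_{K+1-h}$ and $\tau_{K+h}$ for $b$ values of $h\in(t,2t]$, where $bt\ge s^2$. Then every distribution $\Pi$ on runs satisfies
\[
\max\{\KL(\Pi\|Q),\KL(\Pi\|Q')\}\ge\tfrac12\ln(1/(4\delta)).
\]
\end{claim}
\begin{proof}
Each of the $2b$ units involved belongs to $\cU^*$ under exactly one of the two assignments, and has $\Delta(u)\ge tg$ under both. By \eqref{eq:loss}, the two losses of any allocation add up to at least $2btg\ge2gs^2$. So no allocation is good for both assignments.

For one of the two, say $Q$, the event $F$ that the output is not good for it therefore has $\Pi(F)\ge1/2$. On the other hand, $Q(F)\le\delta$. By the data processing inequality,
\[
\KL(\Pi\|Q)\ge\Pi(F)\ln\frac1{Q(F)}-\ln2\ge\frac12\ln\frac1{4\delta}.\qedhere
\]
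\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(2)]
Let $t\in\{s,2s,4s,\dots\}$ satisfy $t\le\min\{s^2,K'/16\}$, and let $N_t$ be the expected number of samples taken from $A_t$ under $P$. Put $b=\lceil s^2/t\rceil$, so that $b\le t$ and $s^2\le bt\le2s^2$.

Among the $t$ pairs $(K+1-h,K+h)$ in $A_t$, choose the $b$ pairs with the fewest expected samples. Let $Q'$ be $P$ with the two effects in each chosen pair exchanged. Each effect moves by at most $4tg$. The chain rule and \eqref{eq:bern} give
\[
\KL(P\|Q')\le\frac bt\,N_t\cdot10(4tg)^2\le320\,s^2g^2N_t .
\]
Claim~\ref{claim:test} with $\Pi=Q=P$ now yields
\begin{equation}\label{eq:shell}
N_t\ge\frac{\ln(1/(4\delta))}{640\,s^2g^2}.
\end{equation}
The sets $A_t$ are disjoint for these values of $t$, and summing over them proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(3)]
Because of the relabeling, all units receive the same expected number of samples in the first round. This number is at most $N/M$. If $R=1$, then $N_s\le2sN/M$, and the bound follows from \eqref{eq:shell} with $t=s$.

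Let $R=2$ and $w=(s^2M)^{1/3}$. Since $M\ge32s$, we have $3s\le w\le M/10$. The set $I$ of units $i$ with $|i-K|\le w$ contains $A_s$ and has at least $w$ elements. Let $B$ consist of the $2s$ units of $I$ with the fewest expected samples under $P$. Together they receive at most $2sN/w$ samples in expectation.

Obtain $Q$ from $P$ by permuting the effects within $A_s\cup B$, so that the units of $B$ receive the effects $\{\tau_i:i\in A_s\}$. Obtain $Q'$ from $Q$ as in Claim~\ref{claim:test}, with $t=b=s$. Each of $Q$ and $Q'$ differs from $P$ on at most $4s$ units, by at most $2wg$ on each. They differ from one another only on $B$, by at most $4sg$ on each unit.

Let $\Pi$ be the law of a run in which the samples of the first round follow $P$ and those of the second round follow $Q$. The sample sizes of both rounds are fixed by the end of the first round, so they have the same law under $\Pi$ as under $P$. By the chain rule, both $\KL(\Pi\|Q)$ and $\KL(\Pi\|Q')$ are at most
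\[
4s\cdot\frac NM\cdot10(2wg)^2+\frac{2sN}w\cdot10(4sg)^2=480\,Ns^2g^2\Big(\frac sM\Big)^{1/3}.
\]
Since $\beta=1/3$, Claim~\ref{claim:test} gives the bound.
\end{proof}

\subsection{Matching the bounds}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Theorem~\ref{thm:upper}. In part (2) we have $\Lambda\le4$. In part (3) we have $H^\beta\le4$ and $\Lambda=O(\log\min\{m,H\})$.

For the lower bounds, note that $m<M$, so $m=2c\rho M$. Take
\[
g=\frac2{cM}=\frac{4\rho}m,\qquad\tau_i=\frac34-(i-1)g,\qquad s=\lceil32m\rceil .
\]
Since $c\ge4$, all effects lie in $[1/4,3/4]$, and so $V^*\ge K/4$. An interval $I$ with $|I|\ge2\rho$ contains at most $|I|/g+1=c|I|M/2+1$ effects. This is at most $c|I|M$, because $c|I|M\ge m\ge2$. Every assignment of these effects is therefore one of the instances in the definition of $N_R^*$.

We have $s\le33m\le K'/16$, and
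\[
\frac{gs^2}{256}\ge16m\rho=32c\rho^2M=\epsilon K\ge\epsilon V^* .
\]
So every $(1-\epsilon)$-optimal allocation is good, and Theorem~\ref{thm:lower} applies. Moreover, $s=\Theta(m)$, $sg=\Theta(\rho)$, and $\ln(1/(4\delta))=\Theta(L)$. The three parts of Theorem~\ref{thm:lower} give, in order,
\[
N_R^*=\Omega\big(\rho^{-2}H^\beta m\big),\qquad
N_R^*=\Omega\big(\rho^{-2}L\log\min\{m,K'/m\}\big),\qquad
N_R^*=\Omega\big(\rho^{-2}H^\beta L\big)\ \text{ if }R\le2 .
\]
The first bound proves (1). The first and third together prove (2). The first and second together prove (3), since $K'/m=(K'/M)H$.
\end{proof}

\paragraph{The uniform distribution.}
Theorem~\ref{thm:lower} also covers the leading example of \cite{CH26}, in which the effects are $1/M,2/M,\dots,1$ in random order. Let $K/M\in[1/3,2/3]$, let $\epsilon$ be sufficiently small, and let $M\ge1/\sqrt\epsilon$. With $g=1/M$ and $s=\lceil16M\sqrt\epsilon\,\rceil$, every $(1-\epsilon)$-optimal allocation is good. Hence an algorithm with $R$ rounds needs $\Omega\big(M/\epsilon^{2^{R-1}/(2^R-1)}\big)$ samples on this example. For every number of rounds, the uniform distribution is thus a hardest regular instance, up to constant factors.

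\end{document}
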